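# A short proof that k-TSS directed acyclic graph languages are identifiable in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gallego, López and Calera-Rubio state that their inference algorithm identifies the directed acyclic graph languages that are $k$-testable in the strict sense ($k$-TSS), from positive data and in polynomial time. We show that this statement needs a correction: for every $k\ge 2$, some $k$-TSS language is accepted by no automaton of their model. We change one argument of the transitions built by the algorithm, and prove identification in polynomial time for the entire original class. The proof needs no induction, because the three components of a $k$-testability vector reduce to a single set of subgraphs. We also determine exactly which languages of the class the unchanged algorithm identifies.

**Keywords:** Graph languages, graph automata, grammatical inference, $k$-testable languages

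## 1. Introduction

Grammatical inference seeks a finite description of a language from examples of its members. In Gold's model [7], a learner succeeds if its hypotheses settle on a correct description. Languages defined by a list of permitted local patterns suit this model well. García and Vidal [6] gave a learner for $k$-TSS string languages, and García [5] gave one for trees.

Heinz [9] isolated the principle behind such learners: record the patterns seen so far, and wait until all those of the target have appeared. It was developed for lattices in [10] and considered for relational structures in [3]. The principle gives convergence, but leaves open whether an automaton built from the patterns accepts the intended language.

For directed acyclic graphs, Gallego, López and Calera-Rubio [4], continuing [11], define a $k$-TSS class and an algorithm that outputs deterministic bottom-up automata. Their main result [4, Theorems 1 and 2] states that the algorithm identifies this class in polynomial time. Their argument reduces to graphs with one source and then makes two inductions on the diameter.

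In this paper, we first show that **this result is false as literally stated**. Their automata cannot tell whether two paths meet, whereas membership in a $k$-TSS language can depend on it. Hence either the automata or the class must change. We know of no earlier notice of this.

Second, we prove the result for the same class and the same learning criterion, after one change to the algorithm: a transition reads the subgraph of radius $k$ below a node, instead of the label of that node. Transitions on bounded neighborhoods go back to Thomas [14] (see also [13]), and the convergence step is the one in [6, 9]. The proof is short because a single set of subgraphs replaces the $k$-testability vector, and the accepting run can then be written down directly. It consists of Lemma 1 and Theorems 1 and 2, and relies on no cited result.

Sections 2 and 3 give the definitions and the lemma. Section 4 presents the automata and the counterexample. Sections 5 and 6 prove identification and efficiency. Section 7, which the main proof does not need, shows that the unchanged algorithm identifies every $k$-TSS language that its automata can represent. Section 8 concludes.

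## 2. Notation and Definitions

We use the definitions of [4], with lighter notation. A *graph* $g=(V,E,\mu)$ is a finite nonempty directed acyclic graph with node labeling $\mu:V\to\Sigma$. Isomorphic graphs are identified. If $(v,u)\in E$, then $u$ is a *child* of $v$ and $v$ is a *parent* of $u$. A *source* has no parents and a *sink* has no children. Multisets are written in square brackets.

A node $v$ with label $a$, incoming degree $n$ and outgoing degree $m$ has the *extended label* $\hat\mu(v)=a^n_m$. A *typed alphabet* $\Sigma_r$ specifies a finite set of permitted extended labels. We fix $\Sigma_r$ and an integer $k\ge2$, and consider graphs over $\Sigma_r$.

The *distance* from $v$ to $u$ is the least number of nodes on a directed path from $v$ to $u$. In particular, $v$ is at distance $1$ from itself. The *diameter* of a graph is its largest finite distance.

Let $R_j(v)$ be the subgraph induced by the nodes at distance at most $j$ from $v$, and $R(v)$ the subgraph induced by all nodes reachable from $v$. In both, the nodes keep the extended labels that they have in $g$. These are the graphs $R_{\hat g}(v,j)$ and $R_{\hat g}(v)$ of [4].

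We call $R_k(v)$ the *ball* of $v$, and write
$$N(g)=\{R_k(v):v\in V\},\qquad C(v)=[\,R_{k-1}(u):u\text{ is a child of }v\,].$$
For any set $G$ of graphs, let $N(G)=\bigcup_{g\in G}N(g)$. If $w$ is the largest outgoing degree permitted by $\Sigma_r$, a ball has at most $1+w+\dots+w^{k-1}$ nodes. Thus $N(G)$ is always finite.

The root $v$ is the only source of its ball. The ball is an induced subgraph, and it contains every path of at most $k$ nodes that starts at $v$. Therefore
$$R_k(v)\ \text{ determines }\ \hat\mu(v),\ R_{k-1}(v)\ \text{ and }\ C(v).\tag{1}$$
Through $\hat\mu(v)$, it also determines whether $v$ is a source of $g$.

A *text* for a language $L$ is an infinite sequence that lists exactly the members of $L$, with repetitions allowed. An algorithm *identifies* $L$ if, on every text for $L$, its outputs on the successive prefixes are eventually one fixed automaton that accepts $L$.

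## 3. *k*-testable graph languages

The *$k$-testability vector* $T_k(g)$ has the three components
$$\begin{aligned}
I_{k-1}(g)&=\{R_{k-1}(v): v\text{ is a source}\},\\
P_k(g)&=\{R_k(v): \mathit{diameter}(R(v))\ge k\},\\
F_{k-1}(g)&=\{R_{k-1}(v): \mathit{diameter}(R(v))\le k-1\}.
\end{aligned}$$
For a set $G$ of graphs, $T_k(G)$ is the componentwise union of the vectors of its members. Inclusion of vectors is also componentwise.

**Definition 1** ([4])**.** A language $L$ is *$k$-TSS* if there are finite sets $B,S,Z$ such that $L=\{g:T_k(g)\subseteq(B,S,Z)\}$. For a set $G$ of graphs, let $L_k(G)=\{g:T_k(g)\subseteq T_k(G)\}$.

If $(B,S,Z)$ defines $L$, then $T_k(L)\subseteq(B,S,Z)$. Hence $L_k(L)=L$ for every $k$-TSS language $L$.

**Lemma 1.** *For every set $G$ of graphs, $N(G)=P_k(G)\cup F_{k-1}(G)$ and*
$$L_k(G)=\{g:N(g)\subseteq N(G)\}.$$

*Proof.* If some node is at distance exactly $k$ from $v$, then $R(v)$ and $R_k(v)$ both have diameter at least $k$. Otherwise $R(v)=R_k(v)=R_{k-1}(v)$. Hence $P_k$ consists of the balls of diameter at least $k$, and $F_{k-1}$ consists of the remaining balls.

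It follows that $N(g)\subseteq N(G)$ is equivalent to the two inclusions $P_k(g)\subseteq P_k(G)$ and $F_{k-1}(g)\subseteq F_{k-1}(G)$. By (1), it also implies $I_{k-1}(g)\subseteq I_{k-1}(G)$. □

## 4. Graph automata model

**Definition 2.** A (deterministic) *automaton* has a finite set $Q$ of states, a set $F\subseteq Q$ of final states, and a finite partial function $\delta$ that maps a symbol and a multiset of states to a state. At each node $v$ it reads a symbol $\ell(v)$. A *run* on $g$ is a map $\rho:V\to Q$ such that, at every node,
$$\rho(v)=\delta\bigl(\ell(v),\,[\,\rho(u):u\text{ is a child of }v\,]\bigr).$$
The graph is *accepted* if it has a run that gives every source a final state. A *label automaton* reads $\ell(v)=\hat\mu(v)$. A *ball automaton* reads $\ell(v)=R_k(v)$.

A graph has at most one run, which is computed from the sinks upwards. Label automata are the model of [4]. A ball automaton is the same device, applied after each node has been relabeled with its ball. The next proposition shows why a change is needed.

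**Proposition 1.** *There is a graph $g$ with seven nodes such that, for every $k\ge2$, no label automaton accepts $L_k(\{g\})$.*

*Proof.* Take nodes $t,x_1,x_2,y_1,y_2$ with label $\sigma$, nodes $z_1,z_2$ with label $a$, and the edges
$$t\to x_i\to y_i\to z_i\qquad(i=1,2).$$
Form $g$ by adding $x_1\to z_1$ and $x_2\to z_2$. Form $h$ by adding $x_1\to z_2$ and $x_2\to z_1$ instead. In both graphs, the extended labels of $t,x_i,y_i,z_i$ are $\sigma^0_2,\sigma^1_2,\sigma^1_1,a^2_0$. Let $\Sigma_r$ permit these labels.

A label automaton computes one common state at all the nodes $z_i$ of $g$ and $h$. It then does the same at the $y_i$, at the $x_i$ and at $t$. If a transition is missing, it is missing in both graphs. So the automaton accepts both graphs or neither.

However, the balls of $g$ with root label $\sigma^1_2$ are triangles, while the ball of $x_1$ in $h$ is a tree. By Lemma 1, $L_k(\{g\})$ contains $g$ but not $h$. □

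Thus no learner that outputs label automata identifies the whole class. The proof of [4, Theorem 1] fails in its second inclusion, where acceptance is taken to imply that the ball of the root belongs to $P_k(G)$. A transition checks at most $\hat\mu(v)$ and $C(v)$, and these do not determine $R_k(v)$.

## 5. *k*-TSS inference algorithm

**Algorithm 1.** Inference of $k$-TSS graph languages from a positive sample.

> **Input:** A finite set $G$ of graphs.
>
> **Output:** A ball automaton $A(G)$.
>
> **Method:** Start with $Q$, $F$ and $\delta$ empty. For each node $v$ of each graph in $G$:
>
> 1. Add $R_{k-1}(v)$ to $Q$, and also to $F$ if $v$ is a source.
> 2. Set $\delta(R_k(v),C(v))=R_{k-1}(v)$.
>
> Return $(Q,\delta,F)$.

Algorithm 5.1 of [4] builds the same states and final states. Its two transition loops range over $F_{k-1}(G)\cup P_k(G)=N(G)$ and set
$$\delta(\hat\mu(v),C(v))=R_{k-1}(v).\tag{2}$$
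The only difference is therefore the first argument of $\delta$.

**Example 1.** Let $k=2$, and let $g,h$ be as in Proposition 1. The automaton $A(\{g\})$ has four states and four transitions. The transition created at $x_1$ reads a triangle. No transition applies at the node $x_1$ of $h$, so $h$ is rejected.

**Theorem 1.** *For every finite set $G$ of graphs, $A(G)$ accepts exactly $L_k(G)$. Algorithm 1 identifies every $k$-TSS graph language from positive data.*

*Proof.* By (1), what the algorithm does at a node depends only on the ball of that node. So $\delta$ is well defined, it has exactly one transition for each ball in $N(G)$, and $A(G)$ depends only on $N(G)$.

If $A(G)$ accepts $g$, then each ball of $g$ is read by a transition, so $N(g)\subseteq N(G)$. Conversely, if $N(g)\subseteq N(G)$, then $\rho(v)=R_{k-1}(v)$ is a run by step 2, and it is accepting by step 1. By Lemma 1, $A(G)$ accepts exactly $L_k(G)$.

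Now take a text for a $k$-TSS language $L$. Each of the finitely many balls in $N(L)$ occurs in some example. So, from some point on, the sample $G$ satisfies $N(G)=N(L)$. The output then stays fixed and accepts $L_k(G)=L_k(L)=L$. □

## 6. Efficiency of the algorithm

Algorithm 1 is incremental: a new example is processed by applying steps 1 and 2 to its nodes. We use Yokomori's criterion [15] as it is applied in [4]. The update time must be polynomial in the sizes of the target and the data, and the number of wrong conjectures must be polynomial in the size of the target. A wrong conjecture is counted whenever the current automaton rejects the next example.

**Theorem 2.** *Algorithm 1 identifies the $k$-TSS graph languages in polynomial time from text. An example with $n$ nodes is processed in time $O(n)$. On a text for $L$, the number of wrong conjectures equals the number of changes of hypothesis, and is at most $|N(L)|$.*

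*Proof.* Since $k$ and $\Sigma_r$ are fixed, both the size of a ball and the number of possible balls are bounded. At each node, extract the ball by breadth-first search. Put it and the states in its transition into canonical form by trying all numberings of their nodes. This work and the table update take constant time per node.

By the proof of Theorem 1, an example is rejected exactly when it contains a new ball. This is also exactly when the automaton changes, and it happens at most $|N(L)|$ times.

Finally, $|N(L)|$ is at most the size of the target in either representation. A ball automaton accepting $L$ needs a transition for each ball in $N(L)$. A triple $(B,S,Z)$ defining $L$ satisfies $N(L)\subseteq S\cup Z$, by Lemma 1. □

**Remark.** The constant in $O(n)$ depends on $k$ and $\Sigma_r$. We do not claim the explicit factor $|\widehat\Sigma_r|\,w^k$ in the proof of [4, Lemma 5], which does not account for isomorphism tests. These tests matter when $w$ varies. Take any two graphs and add to each a source joined to all its nodes, obtaining $g_1$ and $g_2$. Then $g_2\in L_k(\{g_1\})$ exactly when the two graphs are isomorphic.

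If only $k$ varies, the update can still be done in time polynomial in the data. Isomorphism of graphs of bounded degree is decidable in polynomial time [12], and labels and directions can be encoded by gadgets of bounded size.

## 7. Scope of the original algorithm

We now return to the unchanged algorithm, whose transitions are given by (2). Two balls may assign different values to the same arguments of $\delta$. We read the assignments literally, so that the last one stays, and process the balls in any fixed order. The output then depends only on $N(G)$.

Define unordered trees $U_j(v)$ as follows. The tree $U_1(v)$ is one node labeled $\hat\mu(v)$. The tree $U_{j+1}(v)$ has root label $\hat\mu(v)$ and one subtree $U_j(u)$ for each child $u$ of $v$. Let $U(g)=\{U_k(v):v\in V\}$, extended to sets of graphs by union.

The nodes of $U_j(v)$ correspond to the paths of at most $j$ nodes that start at $v$. So $R_j(v)$ determines $U_j(v)$, and each state $q=R_{k-1}(v)$ has a well-defined tree $\tau(q)=U_{k-1}(v)$.

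The proof below borrows two tools. One is a standard covering construction [8], used in the manner of Angluin [1]. The other is the edge swap used by Blum and Drewes [2].

**Theorem 3.** *For a $k$-TSS language $L$, the following are equivalent:*

- *(a) Algorithm 5.1 of [4] identifies $L$.*
- *(b) Some label automaton accepts $L$.*
- *(c) $L=\{g:U(g)\subseteq U(L)\}$.*

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* Given $g=(V,E,\mu)$, let $\tilde g$ have a node $(v,X)$ with label $\mu(v)$ for each $v\in V$ and $X\subseteq E$. Its edges are
$$(v,X)\to(u,X\mathbin{\triangle}\{e\})\qquad\text{for } e=(v,u)\in E,\ X\subseteq E,$$
where $\triangle$ is symmetric difference. This graph is acyclic, since it projects onto $g$. The projection preserves extended labels, and maps the children of $(v,X)$ bijectively onto those of $v$. A label automaton therefore behaves identically at $(v,X)$ and at $v$. By (b), $g\in L$ if and only if $\tilde g\in L$.

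A path in $g$ from $v$ repeats no edge and is determined by its edge set $Y$. Its lift from $(v,X)$ ends at a node with second coordinate $X\mathbin{\triangle}Y$. Hence distinct paths from $(v,X)$ end at distinct nodes, and the ball of $(v,X)$ is the tree $U_k(v)$. Thus $N(\tilde g)=U(g)$.

Applied to the members of $L$, this gives $U(L)\subseteq N(L)$. If now $U(g)\subseteq U(L)$, then $N(\tilde g)\subseteq N(L)$. Lemma 1 gives $\tilde g\in L$, and so $g\in L$. The other inclusion in (c) is immediate.

*(c) implies (a).* On any text, the sample $G\subseteq L$ eventually satisfies $N(G)=N(L)$, and the output then stays fixed. We prove the following property of that output.

> **Claim.** Let $v$ be a node of any graph, with children $v_1,\dots,v_m$. Let $q_1,\dots,q_m$ be states with $\tau(q_i)=U_{k-1}(v_i)$. Then $q=\delta(\hat\mu(v),[q_1,\dots,q_m])$ is defined if and only if $U_k(v)\in U(L)$. In that case $\tau(q)=U_{k-1}(v)$.

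Suppose that $q$ is defined. Then $q=R_{k-1}(x)$ for a sample node $x$ with $\hat\mu(x)=\hat\mu(v)$ and $C(x)=[q_1,\dots,q_m]$. Hence $U_k(v)=U_k(x)\in U(L)$, and truncating this tree gives $\tau(q)=U_{k-1}(v)$.

Conversely, suppose that $U_k(v)\in U(L)$. Replacing $v$ by a node with the same tree $U_k$, and numbering its children accordingly, we may assume that $v$ lies in a graph $g_0\in L$. Write $q_i=R_{k-1}(x_i)$ with $x_i$ in a graph $g_i\in L$, taking disjoint copies of $g_0,\dots,g_m$. The nodes $x_i$ and $v_i$ have the same extended label, so $x_i$ has a parent $y_i$. In the disjoint union, for every $i$, replace the edges
$$v\to v_i,\quad y_i\to x_i\qquad\text{by}\qquad v\to x_i,\quad y_i\to v_i.$$
Call the result $h$. All degrees are unchanged.

Let $D$ be the set of nodes reachable from some $v_i$ or $x_i$ before the replacement. It contains neither $v$ nor any $y_i$, so the outgoing edges of its nodes are unchanged and stay in $D$. Each new edge enters $D$ from outside, and thus lies on no cycle. Hence $h$ is acyclic, and $R_{k-1}(x_i)=q_i$ still holds in $h$.

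Each replaced child gave way to a node with the same tree $U_{k-1}$. By induction on $j\le k$, every node therefore keeps its tree $U_j$. So $h\in L$ by (c), and the ball of $v$ in $h$ belongs to $N(L)=N(G)$. The assignment (2) for this ball defines $\delta(\hat\mu(v),[q_1,\dots,q_m])$. This proves the claim.

Applying the claim from the sinks upwards, a graph $g$ has a run exactly when $U(g)\subseteq U(L)$, that is, when $g\in L$. In a run, the state of a source has a root label with incoming degree zero. That state comes from a source of the sample, and so it is final. The automaton therefore accepts exactly $L$. □

Condition (c) holds for every $k$-TSS language when the alphabet permits incoming degree at most one, because then $R_k(v)=U_k(v)$. Over any alphabet, a language of the form $\{g:U(g)\subseteq H\}$ is $k$-TSS by Lemma 1 and satisfies (c). So the original algorithm is correct precisely for the languages defined by permitted unfolded patterns.

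## 8. Conclusions and Future work

A $k$-TSS graph language is determined by its set of balls. An automaton with one transition for each observed ball therefore identifies the whole class, with linear update time for fixed $k$ and alphabet. The automata of [4] cannot represent the whole class, but the algorithm of [4] identifies every member that they can represent.

Reading a ball requires an isomorphism test, while reading a label loses the information about which paths meet. It would be useful to find intermediate patterns that keep some of this information and can still be compared quickly when the degrees are large.
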